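# Exact Participation Quotas Obstruct Label Distribution Matching in Federated Client Selection, but Bounded Lag Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server can select clients so that their time-averaged label distribution approaches a known test distribution, while each client receives a prescribed share of the rounds. The guarantees of FedMLS for this task weaken with the number $N$ of clients. We study how well both goals can be met at finite times.

Our main lower bound concerns exact quotas, under which every client always stays less than one selection from its share. For any fixed number $M$ of clients per round, we construct populations with two classes and exponentially spread dataset sizes on which this is costly. Deterministic schedules miss a class total by $\Omega(N)$, which is tight. Randomized schedules miss it by $\Omega(\sqrt N)$ with constant probability at some fixed round.

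A constant relaxation removes the obstruction. For every population, we construct a randomized schedule that always keeps every client within 14 selections of its share. At each round, each class total has an $O(1)$ error with exponential tails. If a full-support test distribution $p^*$ is attainable, the expected KL divergence after $T$ rounds is $O\big((MT)^{-2}\sum_k 1/p_k^*\big)$ for large $T$. For $M=1$, this rate is worst-case optimal for every such $p^*$. The scheduler needs the clients' label distributions, and its absolute constants are large.

## 1 Introduction

In federated learning (FL), only a few clients train the model in each round. The choice determines which labels the model sees and how the work is shared. FedMLS (Anonymous, 2027) treats the two concerns together. It minimizes the KL divergence between a test label distribution and the time-averaged labels of the selected clients, subject to minimum selection rates proportional to dataset sizes.

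Theorem 1 of that paper bounds the limiting optimality gap by $N/V$, where $V$ is a tuning parameter. Its bound on the expected shortfall in a client's selection rate is at least $\sqrt{2N/T}$, and grows with $V$. We ask how far these two guarantees can be improved simultaneously.

Each goal is classical in isolation. Every client can be kept less than one selection from its share at all times. Likewise, when clients have equal shares, the Steinitz lemma orders them so that the cumulative label error does not depend on $N$. We show that for unequal shares these two conclusions cannot be combined, even with randomization. They can be combined, with high probability at each round, once "one selection" is replaced by a larger absolute constant.

Our contributions are the following.

1. **A lower bound for exact quotas.** With two classes, fixed $M$ and exponentially spread rates, exact quotas force a label error of $\Omega(N)$ for deterministic schedules and $\Omega(\sqrt N)$ for randomized ones (Theorem 3).
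2. **A schedule with bounded lag.** For arbitrary rates, labels and $M$, a randomized schedule always keeps clients within 14 selections of their shares. Its label error at each round has a tail bound independent of all problem parameters (Theorem 1).
3. **The optimal rate.** For attainable full-support targets, the expected shift is eventually of order at most $(MT)^{-2}\sum_k1/p_k^*$ (Corollary 1). For $M=1$ this is worst-case optimal (Theorem 2).

## 2 Related Work

Two lines of work are relevant: (i) proportional scheduling and (ii) vector balancing.

Exact quotas can always be met with one selection per round (Balinski and Young, 1975; Tijdeman, 1980) and with several (Baruah et al., 1996). We reuse the flow rounding of the last paper. Gölz et al. (2022) give a randomized method. These results do not involve labels, and they imply only an $O(N)$ label error. Schmidt-Kraepelin et al. (2025) study quotas for nested groups. Theorem 3 shows that exact individual quotas at all times can force unbounded errors for just three groups.

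The Steinitz lemma (Grinberg and Sevastyanov, 1980) gives an $O(K)$ label error for $K$ classes when rates are equal and $M=1$. For general rates, one can append a coordinate for each client and balance the resulting vectors. The closest result is that of Kulkarni et al. (2024), which signs any sequence of unit vectors so that every prefix sum is $O(1)$-subgaussian. This gives lighter tails than ours, but its bound on the largest participation error is $O(\sqrt{\log(NT)})$. Theorem 1 makes that error an absolute constant on every sample path, with exactly $M$ distinct clients in every round.

Our construction borrows three ideas.

- Rounding one binary digit at a time is due to Lovász et al. (1986).
- Balancing with a walk that preserves a fixed distribution is due to Liu et al. (2022).
- Coupling three such walks to produce one sign is due to Aden-Ali (2026), with a compactly supported variant by Altschuler and Tikhomirov (2026).

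The two 2026 preprints are cited from memory, and we prove the coupling we need in full. Our lower bound selects bad times through nested intervals, in the tradition of Schmidt (1972).

## 3 Federated Learning System

There are $N$ clients and $K\ge2$ classes. Client $n$ has label distribution $p_n$ and holds a fraction $r_n$ of the data. The test distribution $p^*$ has full support. Loss reweighting as in FedMLS is covered by replacing $p_n$ with the reweighted distribution.

A *schedule* is a sequence $S(1),S(2),\ldots\in\{0,1\}^N$ with $\sum_nS_n(t)=M$ in every round. Let $x(T)=\sum_{t\le T}S(t)$ count the selections. Given *rates* $a\in[0,1]^N$ with $\sum_na_n=M$, define the *lag* and the *label error* by

$$d_n(T)=x_n(T)-Ta_n,\qquad e(T)=\sum_n d_n(T)\,p_n .$$

The coordinates of each vector sum to zero. A schedule meets *exact quotas* if $|d_n(T)|<1$ for all $n$ and $T$.

## 4 Client Selection with Bounded Lag

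### 4.1 Label distribution shift

Put $q=\frac1M\sum_na_np_n$. The shift after $T$ rounds is

$$D(T)=\mathrm{KL}\Big(p^*\,\Big\|\,q+\frac{e(T)}{MT}\Big).$$

For a parameter $c\in[0,1]$, the optimal long-run shift in the FedMLS problem is

$$D^{opt}=\min\Big\{\mathrm{KL}(p^*\|q):\ cMr_n\le a_n\le1,\ \sum_na_n=M\Big\}.\tag{1}$$

We assume that (1) is feasible with a finite value. We call $p^*$ *attainable* if $D^{opt}=0$.

### 4.2 Client selection algorithm

Call client $n$ *light* if $a_n\le\frac12$ and *heavy* otherwise. Let $v_n\in\mathbb R^{K+2}$ consist of $p_n$ followed by the indicators of being light and being heavy. Thus $\|v_n\|_1=2$.

The algorithm first balances lags and labels while letting the number of selected clients vary. It then restores that number to $M$ with few changes.

**Algorithm 1.** The input is $a$, the vectors $v_n$, and a horizon $H$ divisible by 28.

1. **Round.** Choose $a'\in[0,1]^N$ with $B=O(\log(NH))$ binary digits and $\|a'-a\|_1\le1/(2H)$. Form the $N\times H$ matrix whose columns all equal $a'$. For $i=B,\ldots,1$, list in time order the entries that are odd multiples of $2^{-i}$. Sign them by a fresh run of Lemma 1, and add $\pm2^{-i}$ accordingly.
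2. **Re-time.** Apply Lemma 2 to the selections of light clients, and separately to the absences of heavy clients.
3. **Restore integrality.** Round the resulting counts by an integral flow.
4. **Exchange.** Within blocks of 28 rounds, exchange selections until all entries are 0 or 1.

Appendix B specifies the last two steps and proves the following results.

**Theorem 1.** *There is an absolute constant $C\le3\cdot10^5$ with the following property. For all $N,K,M$, rates and label distributions, some randomized schedule satisfies*

$$\textit{(Lag)}\qquad |d_n(T)|<14\quad\text{for all }n,T,\text{ on every sample path},$$

$$\textit{(Label error)}\qquad \mathbb E\exp\big(|e_k(T)|/C\big)\le2\quad\text{for all }k,T.$$

*For a finite horizon $H$, Algorithm 1 produces such a schedule in $\mathrm{poly}(N,K,H)$ real arithmetic operations and random draws.*

A union bound also gives a deterministic schedule with the same lag and $|e_k(T)|\le C\log(4KT^2)$ for all $k,T$.

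**Corollary 1.** *Apply Theorem 1 to a minimizer $a$ of (1). Put $G_1=\sum_k|p_k^*/q_k-1|$, $G_2=\sum_kp_k^*/q_k^2$ and $q_{\min}=\min_kq_k$.*

1. *Every selection rate satisfies $x_n(T)/T>cMr_n-14/T$.*
2. *Let $\delta\in(0,1)$ and $\lambda=C\log(2K/\delta)$. If $MTq_{\min}\ge2\lambda$, then with probability at least $1-\delta$,*
$$D(T)-D^{opt}\le\frac{\lambda G_1}{MT}+\frac{\lambda^2G_2}{(MT)^2}.$$
3. *If $MTq_{\min}\ge28N$, then*
$$\mathbb E D(T)-D^{opt}\le\frac{CG_1}{MT}+\frac{2C^2G_2}{(MT)^2}.$$

*If $p^*$ is attainable, then $G_1=0$ and $G_2=\sum_k1/p_k^*$.*

Thus the limiting gap $N/V$ can be removed while the rate shortfall falls to $14/T$.

## 5 Analytical Limits

We first show that the rate for attainable targets is optimal, even without any finite-time requirement on participation. The proof is in Appendix C.

**Theorem 2.** *Let $M=1$. For every full-support $p^*$ and every $c\in[0,1]$, there is a population with $D^{opt}=0$ on which every randomized schedule satisfies*

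$$\limsup_{T\to\infty}T^2\,\mathbb ED(T)\ge\frac1{80}\sum_k\frac1{p_k^*}.$$

We next show that the constant 14 cannot be replaced by 1. Fix integers $J,M\ge1$ and $b\ge192$. The population $\mathcal P(J,b)$ has two classes and $N=3J+M$ clients, where $j$ ranges over $1,\ldots,J$:

| Client | Rate | Label distribution |
|---|---|---|
| $3j$ | $b^{-3j}$ | $(1/2,1/2)$ |
| $3j-1$ | $b^{-(3j-1)}$ | $(1,0)$ |
| $3j-2$ | $b^{-(3j-2)}$ | $(0,1)$ |
| $0$ | $1-\sum_{i=1}^{3J}b^{-i}$ | $(1/2,1/2)$ |
| $M-1$ others | $1$ | $(1/2,1/2)$ |

**Theorem 3.** *Consider $\mathcal P(J,b)$ and any interval $I\subset[1,\infty)$ of length $2b^{3J}$.*

1. *If $b=192$, every deterministic schedule that meets exact quotas has a round $T\in I$ with $e_1(T)\le-J/8$.*
2. *If $b=\lceil384\sqrt J\rceil$, every randomized schedule that meets exact quotas almost surely has a nonrandom round $T\in I$ with*
$$\Pr\big[e_1(T)\le-\sqrt J/16\big]\ge3/32.$$

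The proof is in Appendix D. Exact quotas imply $|e_k(T)|<N$, so part 1 has the optimal order in $N$ for fixed $M$. In terms of the horizon $H=2b^{3J}$, the two bounds are $\Omega(\log H)$ and $\Omega(\sqrt{\log H/\log\log H})$.

**Corollary 2.** *In the population of part 2, take $r=a/M$, $c=1$ and $p^*=q$, so that $D^{opt}=0$. Every randomized schedule that meets exact quotas satisfies*

$$\limsup_{T\to\infty}(MT)^2\,\mathbb ED(T)\ge\frac{N-M}{4096}.$$

*For the schedule of Theorem 1, this limit superior is at most $10C^2$.*

## 6 Conclusion

The selection guarantees of FedMLS can be strengthened to constant lag and, with high probability at each round, constant label error. In the worst case, they cannot be strengthened further to exact quotas without bringing back a dependence on $N$.

We have not located the threshold between lags 1 and 14, or decided whether constant lag permits a label error that is bounded at all rounds simultaneously. Theorem 3 uses both the upper and the lower quota, so it does not cover lower quotas alone. Our results concern selection only. We make no claim about model accuracy or about running Algorithm 1 under encryption.

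## A Preliminary Lemmas

We use the Orlicz norm $\|Z\|_\psi=\inf\{s>0:\mathbb E\exp(|Z|/s)\le2\}$. A constant $\kappa\ge0$ has norm $\kappa/\log2\le1.5\kappa$. A variable with density proportional to $\exp(-|y|/21)$ has norm 42.

**Lemma 1.** *For any fixed sequence of clients $n_1,n_2,\ldots$, one can sample signs $\chi_1,\chi_2,\ldots$ such that, for every $L$, every client $n$ and every coordinate $k\le K+2$,*

$$\Big|\sum_{l\le L:\,n_l=n}\chi_l\Big|\le5\quad\text{always},\qquad\Big\|\sum_{l\le L}\chi_lv_{n_l,k}\Big\|_\psi\le252.$$

*Proof.* **One chain.** A state is a pair $(w,y)\in\{0,1,2,3\}^N\times\mathbb R^{K+2}$. Let $\mu$ be the law with density proportional to $h(y)=\exp(-\|y\|_1/21)$.

When client $n$ arrives, the chain draws a step $\zeta\in\{-1,0,1\}$. It adds $\zeta$ to $w_n$ and $\zeta v_n$ to $y$. With $\rho_\pm=h(y\pm v_n)/h(y)$, the step probabilities are:

| $w_n$ | $\Pr[\zeta=-1]$ | $\Pr[\zeta=+1]$ |
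|---|---|---|
| 0 | $0$ | $1/3$ |
| 1 | $\rho_-/3$ | $\min(1,\rho_+)/6$ |
| 2 | $\min(1,\rho_-)/6$ | $\rho_+/3$ |
| 3 | $1/3$ | $0$ |

Detailed balance holds on each of the three edges, so every transition preserves $\mu$.

Since $\exp(2/21)<1.1$, we have $\rho_\pm\in[1/1.1,1.1]$. Call the chain *interior* if $w_n\in\{1,2\}$. An interior chain moves in each direction with probability at least $0.15$, and its total probability of moving lies in $[1/3,8/15]$. Any other chain moves with probability $1/3$.

**Coupling three chains.** Let $m_1,m_2,m_3$ be the probabilities that three such chains move, and put

$$\tau=(m_1+m_2+m_3-1)/2\in[0,0.3].$$

We first assign mass $\tau$ to outcomes in which all three move, but not all in the same direction.

- If no chain is interior, then $\tau=0$.
- If exactly one is interior, then $\tau\le0.1$. The other two make their only possible moves, and the interior chain moves opposite to the first of them.
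- If at least two are interior, give two of them the steps $(+1,-1)$ and $(-1,+1)$, each with mass $\tau/2\le0.15$. The third follows its step law conditioned on moving, which is possible because $\tau\le1/3$.

No prescribed step probability is exceeded. The unused probabilities of moving total $m_1+m_2+m_3-3\tau=1-\tau$. Assign them to disjoint outcomes in which only the corresponding chain moves.

Each chain now has its prescribed step law given the whole past, and the three steps always sum to $\pm1$. This sum is $\chi_l$.

**Initialization.** Independently for each $n$, draw the three values of $w_n$ uniformly from

$$(0,2,3),\quad(1,3,1),\quad(2,0,2),\quad(3,1,0).$$

Independently draw each $y$ with density proportional to $h$. Every chain starts with law $\mu$, so it has law $\mu$ after every step.

The sum of the three values of $w_n$ starts in $\{4,5\}$ and stays in $[0,9]$. Its change is the first sum in the lemma. The second sum is the total change in the three values of $y_k$. It is therefore a signed sum of six variables of norm 42. ∎

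**Lemma 2.** *Consider a group of clients with rates $a_n\ge0$. Let $0=\tilde x(0)\le\cdots\le\tilde x(H)$ be integer vectors with $|\tilde x_n(t)-ta_n|\le5.5$, and put $\Delta(t)=\sum_n(\tilde x_n(t)-ta_n)$. There are real vectors $0=z(0)\le\cdots\le z(H)$ with*

$$\sum_nz_n(t)=t\sum_na_n,\qquad|z_n(t)-ta_n|\le6,\qquad\|z(t)-\tilde x(t)\|_1=|\Delta(t)|.$$

*Moreover, $z(t)$ has at most $2|\Delta(t)|+1$ non-integer coordinates.*

*Proof.* Extend $\tilde x$ to a continuous nondecreasing path on $[0,H+1]$. Let it move one coordinate at a time between integer values, and end with $\tilde x_n(H+1)\ge Ha_n$ for all $n$.

Let $z_n(s,t)$ be the projection of $\tilde x_n(s)$ onto $[ta_n-6,ta_n+6]$. It is nondecreasing in both $s$ and $t$. Put

$$G(s,t)=\sum_n\big(z_n(s,t)-ta_n\big).$$

Each summand is the projection of $\tilde x_n(s)-ta_n$ onto $[-6,6]$. Hence $G$ is continuous, nondecreasing in $s$ and nonincreasing in $t$. Also $G(0,t)\le0\le G(H+1,t)$.

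Let $s_t$ be the least $s$ with $G(s,t)\ge0$. Then $G(s_t,t)=0$, $s_0=0$, and $s_t$ is nondecreasing. So $z(t)=z(s_t,t)$ is nondecreasing and has the first two properties.

Since $z(t,t)=\tilde x(t)$, monotonicity in $s$ shows that all coordinates of $z(t)-\tilde x(t)$ have the same sign. They sum to $-\Delta(t)$, which gives the third property.

A coordinate equal to $ta_n\pm6$ differs from $\tilde x_n(t)$ by at least $1/2$, so there are at most $2|\Delta(t)|$ of these. Every other coordinate equals $\tilde x_n(s_t)$, and at most one such value is not an integer. ∎

## B Proof of Theorem 1

**Step 1: rounding.** After digit $i$ is processed, all entries are multiples of $2^{-i+1}$ in $[0,1]$. The final matrix $\tilde S$ is therefore binary. Let $\tilde x(T)$ be its cumulative counts, and put $\tilde d(T)=\tilde x(T)-Ta$.

Conditionally on the digits already processed, the list for digit $i$ is fixed, so Lemma 1 applies. The weights $2^{-i}$ sum to less than 1, and $T\|a'-a\|_1\le1/2$. Hence

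$$|\tilde d_n(T)|\le5.5,\qquad\Big\|\sum_n\tilde d_n(T)v_{n,k}\Big\|_\psi\le253.\tag{2}$$

Define

$$\Gamma(t)=\Big|\sum_{n\text{ light}}\tilde d_n(t)\Big|+\Big|\sum_{n\text{ heavy}}\tilde d_n(t)\Big|.$$

The last two coordinates in (2) give $\|\Gamma(t)\|_\psi\le506$.

**Step 2: re-timing.** Apply Lemma 2 to the light clients. Apply it again to the absences $t-\tilde x_n(t)$ of the heavy clients, with rates $1-a_n$, and convert the result back to selections. We obtain $z(t)\in\mathbb R^N$ with

$$\sum_nz_n(t)=Mt,\qquad|z_n(t)-ta_n|\le6,\qquad\|z(t)-\tilde x(t)\|_1=\Gamma(t).$$

At most $2\Gamma(t)+2$ coordinates of $z(t)$ are not integers. The increments of $z_n$ are nonnegative for light clients and at most 1 for heavy clients.

**Step 3: integrality.** Create a node of supply $M$ for each round $t$. Let it send $z_n(t)-z_n(t-1)$ to a node $(n,t)$. Let $(n,t)$ send $z_n(t)$ to $(n,t+1)$, or to a common sink if $t=H$.

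This is a real flow, possibly with negative values, whose supplies are integers. By integrality of network flow polytopes, each arc value can be replaced by its floor or its ceiling while preserving conservation.

The resulting integer counts $x'(t)$ sum to $Mt$ and satisfy

$$|x_n'(t)-ta_n|<7,\qquad\|x'(t)-\tilde x(t)\|_1\le\Lambda(t):=3\Gamma(t)+2.$$

Their increments $S'(t)$ are still nonnegative for light clients and at most 1 for heavy clients.

**Step 4: exchanges.** Consider a block of rounds $t_0+1,\ldots,t_0+28$. A light client's total in the block is nonnegative and less than $28a_n+14\le28$. The same reasoning applies to a heavy client's absences. So every row of the block has its sum in $[0,28]$.

Let the *excess* of the block be the sum of the distances of its entries from $[0,1]$. Since $\tilde S$ is binary, the excess is at most

$$\sum_{t=t_0+1}^{t_0+28}\|S'(t)-\tilde S(t)\|_1\le2\sum_{t=t_0}^{t_0+28}\Lambda(t).$$

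Suppose the excess is positive. A row with an entry at least 2 also has an entry at most 0. A row with an entry at most $-1$ also has an entry at least 1. In either case, move one unit from the larger entry, in round $t$, to the smaller, in round $t'$. This lowers the excess by at least 1.

The two columns had the same sum $M$, so some other row is larger at $t'$ than at $t$. Move one unit of that row from $t'$ to $t$. This restores the column sums and, by convexity, does not raise the excess.

Repeating the exchange gives a valid schedule. Each exchange changes $x(T)$ by at most 2 in $\ell_1$ and leaves the counts at both ends of the block unchanged. So for $T$ in the block,

$$\|x(T)-\tilde x(T)\|_1\le5\sum_{t=t_0}^{t_0+28}\Lambda(t).\tag{3}$$

**The two bounds.** Write $T=t_0+i$. In one round, $d_n$ rises by at most $1-a_n$ and falls by at most $a_n$. Comparing with both ends of the block gives

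$$d_n(T)<7+\min\{i(1-a_n),(28-i)a_n\}\le7+28a_n(1-a_n)\le14.$$

The bound $d_n(T)>-14$ is symmetric. Since $\|\Lambda(t)\|_\psi\le1521$, equations (2) and (3) give

$$\|e_k(T)\|_\psi\le253+5\cdot29\cdot1521<3\cdot10^5.$$

The path in Lemma 2 has $O(NH)$ linear pieces, and $\Lambda(t)=O(N)$ always. Thus all four steps take polynomial time.

For an infinite horizon, extend the finite schedules arbitrarily and take a weak limit of their laws along a subsequence $H\to\infty$. The space of schedules is compact, and each asserted inequality involves finitely many rounds, so all of them pass to the limit. ∎

**Proof of Corollary 1.** Part 1 follows from the lag bound. Put $u_k=e_k(T)/(MTq_k)$. If all $|u_k|\le1/2$, then $-\log(1+u_k)\le-u_k+u_k^2$. Using $\sum_ke_k(T)=0$, we obtain

$$D(T)-D^{opt}\le\frac1{MT}\sum_k\Big|\frac{p_k^*}{q_k}-1\Big|\,|e_k(T)|+\frac1{(MT)^2}\sum_k\frac{p_k^*}{q_k^2}\,e_k(T)^2.$$

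For part 2, Markov's inequality and a union bound give $\max_k|e_k(T)|\le\lambda$ with probability at least $1-\delta$.

For part 3, $|e_k(T)|\le14N$ ensures that $|u_k|\le1/2$ always. Theorem 1 gives $\mathbb E|e_k(T)|\le C$ and $\mathbb Ee_k(T)^2\le2C^2$. ∎

## C Proof of Theorem 2

Take $K$ clients, where client $k$ holds only class $k$ and $r_k=p_k^*$. Then $a=p^*$ is feasible, so $D^{opt}=0$.

Let $u_k(T)$ be the distance from $Tp_k^*$ to the nearest integer. Every schedule has $|x_k(T)/T-p_k^*|\ge u_k(T)/T$. The Hellinger lower bound on KL and concavity of the square root give, on every sample path,

$$D(T)\ge\sum_k\Big(\sqrt{p_k^*+u_k(T)/T}-\sqrt{p_k^*}\Big)^2\ge\frac1{4T^2}\sum_k\frac{u_k(T)^2}{p_k^*+1/T}.$$

We have $u_k(T)\ge|\sin(\pi Tp_k^*)|/\pi$. Since $0<p_k^*<1$, the Cesàro mean of $\sin^2(\pi Tp_k^*)$ is $1/2$. The limit superior of $T^2\,\mathbb ED(T)$ is therefore at least $(8\pi^2)^{-1}\sum_k1/p_k^*$, and $8\pi^2<80$. ∎

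## D Proof of Theorem 3

At each time scale, the slow clients are jointly either ahead of or behind their quota. We exhibit an early interval in which being behind hurts class 1, and a late interval in which being ahead hurts it. Counts cannot decrease, so the schedule cannot escape both.

Fix a deterministic schedule that meets exact quotas, and put $\epsilon=4/b\le1/48$. For $1\le i\le3J$, define

$$R_i=\sum_{m=i}^{3J}b^{-m}\in[b^{-i},2b^{-i}],\qquad X_i(T)=\sum_{m=i}^{3J}x_m(T).$$

Let $\theta_i(T)$ be the fractional part of $R_iT$, and put $\sigma_i(T)=X_i(T)-\lfloor R_iT\rfloor$. For $i<3J$,

$$d_i=(\sigma_i-\sigma_{i+1})-(\theta_i-\theta_{i+1}).\tag{4}$$

**Lemma 3.** *If $\theta_i(T)\in[\epsilon,1-\epsilon]$, then $\sigma_i(T)\in\{0,1\}$.*

*Proof.* Let $t$ be a multiple of $b^{i-1}$. Clients $1,\ldots,i-1$ and the clients of rate 1 have integer quotas at $t$, so their lags vanish. All lags sum to zero, and hence

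$$|X_i(t)-R_it|=|d_0(t)|<1.$$

Let $t^-\le T\le t^+$ be the nearest such multiples, and put $F=\lfloor R_iT\rfloor$. Since $R_i|t^\pm-T|\le2/b<\epsilon$, both $R_it^\pm$ lie in $(F,F+1)$. So both $X_i(t^\pm)$ lie in $\{F,F+1\}$. By monotonicity, so does $X_i(T)$. ∎

**Choosing the round.** For $\alpha\in[2\epsilon,1-2\epsilon]$, an *$(i,\alpha)$-window* is a maximal real interval on which $|\theta_i-\alpha|\le\epsilon$. Its length is $2\epsilon/R_i\ge4b^{i-1}$, and every interval of length $2b^i$ contains one. So for $i\ge2$, each half of a level-$i$ window contains a level-$(i-1)$ window for any such $\alpha$.

Start with $I$. For $j=J,\ldots,1$, take the first $(3j,\frac12)$-window $W_j$ inside the current interval, and toss a fair coin.

- **Early.** In the first half of $W_j$, take the first $(3j-1,\frac12-3\epsilon)$-window. Inside it, take the first $(3j-2,2\epsilon)$-window.
- **Late.** In the second half of $W_j$, take the first $(3j-1,1-5\epsilon)$-window. Inside it, take the first $(3j-2,1-2\epsilon)$-window.

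The last window chosen becomes the current interval. The final interval has length at least 4, and we let $T$ be its first integer. The law of $T$ does not depend on the schedule. By Lemma 3, every $\sigma_i(T)$ is 0 or 1.

**The contribution of one stage.** Put $g_j=d_{3j-1}(T)-d_{3j-2}(T)$. Since the lags sum to zero,

$$e_1(T)=\sum_n\big(p_{n,1}-\tfrac12\big)d_n(T)=\tfrac12\sum_jg_j.$$

By (4),

$$g_j=(2\sigma_{3j-1}-\sigma_{3j}-\sigma_{3j-2})-(2\theta_{3j-1}-\theta_{3j}-\theta_{3j-2}).$$

For both outcomes of the coin, the chosen windows make the second bracket at least $\frac12-12\epsilon$.

Equation (4) and $|d_i|<1$ show that $\sigma_i-\sigma_{i+1}$ and $\theta_i-\theta_{i+1}$ cannot have strictly opposite signs.

- In the early case, $\theta_{3j}>\theta_{3j-1}>\theta_{3j-2}$. So $\sigma_{3j}\ge\sigma_{3j-1}\ge\sigma_{3j-2}$, and the first bracket is at most $\sigma_{3j}$.
- In the late case, both chains of inequalities are reversed, and the first bracket is at most $1-\sigma_{3j}$.

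Therefore

$$g_j\le12\epsilon+\begin{cases}\sigma_{3j}(T)-\frac12&\text{(early)},\\ \frac12-\sigma_{3j}(T)&\text{(late)}.\end{cases}\tag{5}$$

On $W_j$, the value $\lfloor R_{3j}t\rfloor$ is constant. So $\sigma_{3j}$ is a nondecreasing $\{0,1\}$-valued function on the integers of $W_j$. It is either 0 throughout the first half or 1 throughout the second half.

Call the early outcome *losing* in the first situation, and call the late outcome losing otherwise. This designation depends only on the schedule and the previous coins. Let $\xi_j=-1$ if the coin selects the losing outcome, and $\xi_j=+1$ otherwise.

The $\xi_j$ are independent fair signs, and (5) gives $g_j\le\xi_j/2+12\epsilon$. Summing over the stages,

$$e_1(T)\le\frac14\sum_{j=1}^J\xi_j+\frac{24J}{b}.\tag{6}$$

**Part 1.** Take the outcome in which every $\xi_j=-1$. With $b=192$, inequality (6) gives $e_1(T)\le-J/8$.

**Part 2.** The sum $\sum_j\xi_j$ has second moment $J$ and fourth moment at most $3J^2$. The Paley–Zygmund inequality and symmetry give

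$$\Pr\Big[\sum_j\xi_j\le-\frac{\sqrt J}2\Big]\ge\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}.$$

On this event, (6) and $b\ge384\sqrt J$ give $e_1(T)\le-\sqrt J/16$. This holds for every deterministic schedule, with the same law of $T$. Averaging over a randomized schedule and then fixing the best value of $T$ proves the claim. ∎

**Proof of Corollary 2.** Pinsker's inequality gives $D(T)\ge2(e_1(T)/(MT))^2$. Applying part 2 to arbitrarily late intervals yields

$$\limsup_{T\to\infty}(MT)^2\,\mathbb ED(T)\ge2\cdot\frac3{32}\cdot\frac J{256}=\frac{N-M}{4096}.$$

Finally, $|q_1-\frac12|<0.01$, so $\sum_k1/p_k^*<5$. The upper bound follows from Corollary 1. ∎
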